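# How large is the bonus? Smith forms of sparse integer matrices and exact spanning tree counts

Claude

*Autonomous unpublished manuscript*

## Abstract

Dumas and Urbańska obtain the $k$ largest invariant factors of an integer matrix from $k$ system solvings. We ask how many can be had for the price of one. Let $A$ be a nonsingular $n\times n$ integer matrix such that $A$ and $A^{-1}$ have polynomially bounded entries, and such that products and approximate solvings with $A$ and $A^T$ cost $T\ge n$. We show that any $\min(n,T^{1/(\omega-1)})$ consecutive invariant factors can be computed in $\tilde O(nT)$ bit operations, which is the cost of one exact solving by iterative refinement.

It follows that the Smith form and the determinant of a nonsingular symmetric diagonally dominant matrix with $\tilde O(n)$ nonzero, polynomially bounded entries can be computed in $\tilde O\big(n^{2+(\omega-2)/(2\omega-2)}\big)$ bit operations. So can the sandpile group and the exact number of spanning trees of a connected graph with $\tilde O(n)$ edges. The exponent is below $\omega$ for every $\omega>2$. The cost falls to $\tilde O(n^2)$ if each prime occurs in the Smith form with only polylogarithmically many different exponents.

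For an arbitrary nonsingular matrix with $\tilde O(n)$ nonzero, polynomially bounded entries, we obtain $\tilde O(n^{2.5})$ without fast matrix multiplication, in place of $\tilde O(n^{8/3})$. All the algorithms are Monte Carlo.

## 1 Introduction

The determinant of an integer matrix is, up to sign, the product of its invariant factors $s_1\mid s_2\mid\dots\mid s_n$. The largest factor $s_n$ shows up as the denominator of the solution of a random linear system. Abbott, Bronstein and Mulders [1] compute it in this way and leave the cofactor to Chinese remaindering. Saunders and Wan [17] observed that $s_{n-1}$ then comes at little extra cost, and called it a *bonus*. Dumas and Urbańska [6] extended the bonus to $k$ factors for $k$ solvings. Their introspective algorithm is fast on random dense matrices, which have very few nontrivial invariant factors.

Sparse matrices behave differently. As noted in [6, §5.2], a random sparse matrix has a number $k$ of nontrivial invariant factors that is linear in $n$. The sparse variant of [6] pays $\tilde O(n^{2.5})$ for each of them, so it gains only when $k$ is below $\sqrt n$. This suggests the question studied here: *how large a bonus can the price of one solving buy?*

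Several other approaches are known. We quote their costs for matrices with $\tilde O(n)$ nonzero entries of $O(\log n)$ bits, and we write $\omega$ for the exponent of matrix multiplication.

Eberly, Giesbrecht and Villard [10] reach any invariant factor by a random perturbation of prescribed rank. They find all of them by binary search with $\tilde O(\sqrt n)$ solvings. Among black box methods, Giesbrecht [11] computes the Smith form in $\tilde O(n^3)$ bit operations. Eberly, Giesbrecht, Giorgi, Storjohann and Villard [9] improve this to $\tilde O(n^{3-1/\omega})$, which is $\tilde O(n^{8/3})$ with classical matrix multiplication.

With fast multiplication, the best bound is the dense one, $\tilde O(n^\omega)$. It is due to Storjohann [20] for the determinant and to Birmpilis, Labahn and Storjohann [3] for the Smith form. Giesbrecht [12] recently went below $n^\omega$ for sparse Smith forms modulo $p^2$.

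Over $\mathbb Z$ we know of no bound below $n^\omega$, even for the Laplacians of arbitrary sparse graphs. Their determinants can be approximated faster [7, 15], but at a cost polynomial in the inverse of the relative error, which is of no use for exact counting.

In Section 3 we answer the question for matrices that have an approximate solver of cost $T$, in the sense of Definition 2.1. The price $\tilde O(nT)$ of one exact solving buys $\min(n,T^{1/(\omega-1)})$ consecutive invariant factors, at any position in the Smith form (Theorem 3.5). With classical arithmetic this is already at least $\sqrt n$ factors.

In Section 4 we use this in an adaptive search. For a connected graph with $n$ vertices and $m\le n^{\omega-1}$ edges, we compute the sandpile group and the number of spanning trees in
$$\tilde O\big(n^{3/2}\,m^{1-1/(2\omega-2)}\big)$$
bit operations. The same holds for the Smith form of a nonsingular symmetric diagonally dominant matrix with $m$ nonzero, polynomially bounded entries (Corollary 4.5). For $m=\tilde O(n)$ the exponents are as follows.

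| Matrix multiplication | Dense algorithms [3, 20] | This paper |
|---|---|---|
| classical | $3$ | $2.25$ |
| Alman et al. [2] | $2.372$ | $2.136$ |
| OpenAI preprint [16] | $2.25+\varepsilon$ | $2.1+\varepsilon$ |

A second search treats all the primes at once without knowing them. For the same matrices it costs $\tilde O(e\,mn)$, where $e$ is the largest number of different exponents with which a single prime occurs in the Smith form.

In Section 5 we drop every assumption on the conditioning. The Smith form of a nonsingular matrix with $m$ nonzero, polynomially bounded entries then costs $\tilde O(n^{3/2}m)$ with classical arithmetic. This removes the factor $k$ from the sparse bound of [6].

Several ingredients are borrowed. Doubling the number of right-hand sides while halving the precision, and cutting long entries into digits, come from the dense algorithms [3, 20]. Those algorithms remove the factors already found by modifying the matrix, and they rely on high-order lifting with dense $n\times n$ matrices. Our Lemma 3.2 works only on a projection of the inverse, so a fast solver stays usable.

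Perturbation combined with binary search is from [10, 21], and the splitting of a modulus on demand is from [4]. Kelner [13] alters a system to make lifting cheap, for the purpose of approximate solving. Our scalings are in a similar spirit.

## 2 Base Algorithms and Procedures

Throughout, $n$ is large, logarithms are in base 2, and $\tilde O$ hides powers of $\log n$. A number is *small* if it is $n^{O(1)}$ in absolute value. *With high probability* (w.h.p.) means with probability at least $1-n^{-\gamma}$, for any constant $\gamma$ fixed in advance.

We fix $\omega\in(2,3]$ such that $k\times k$ matrices with $t$-bit entries can be multiplied in $\tilde O(k^\omega t)$ bit operations.

It is convenient to list invariant factors from the largest down. We put $\sigma_i(A)=s_{n-i+1}(A)$, and $\sigma_i(A)=1$ for $i>n$. These are the invariant factors of $\operatorname{coker}A=\mathbb Z^n/A\mathbb Z^n$, and we use the same notation for any finite abelian group. Three standard facts will be used freely:

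- The $\sigma_i$ of a subgroup or of a quotient divide those of the group.
- The numbers $\gcd(\sigma_i(B),N)$ depend only on the equivalence class of $B$ modulo $N$. They do not change if an identity block is added.
- If $0<|\det A|\le 2^h$, then
$$\log\sigma_i(A)\le h/i. \tag{1}$$

For a matrix of order $\tilde O(n)$ with small entries, Hadamard's bound allows $h=\tilde O(n)$.

### 2.1 Approximate solvers

**Definition 2.1.** A nonsingular integer matrix $A$ of order $\tilde O(n)$ has a *solver of cost* $T\ge n$ if the following two conditions hold.

1. The entries of $A$ and of $A^{-1}$ are small.
2. For any small integer vector $u$, one can compute in $\tilde O(T)$ bit operations the vectors $Au$ and $A^Tu$ and, w.h.p., integer vectors within distance 1 of $A^{-1}u$ and $A^{-T}u$.

Distances and operator norms refer to the maximum norm, unless stated otherwise. By scaling $u$, a solver also gives $O(\log n)$ bits after the binary point.

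**Lemma 2.2.** *A nonsingular symmetric matrix $A$ with $m$ nonzero small integer entries and $a_{ii}\ge\sum_{j\ne i}|a_{ij}|$ for all $i$ has a solver of cost $m$.*

*Proof.* The form $x^TAx$ is a combination, with positive integer coefficients, of squares of forms $x_i\pm x_j$ and $x_i$. Since $A$ is nonsingular, $n$ of these forms are independent. Let $M$ be their matrix. Each connected component of $M$ is a tree with one additional form, so the entries of $M^{-1}$ lie in $\{0,\pm\frac12,\pm1\}$. Hence the least eigenvalue of $A$ is at least $n^{-2}$.

For such matrices, the solvers of [14, 18] reach relative error $n^{-O(1)}$ in the $A$-norm in expected time $\tilde O(m)$. The one in [14] does so on words of $O(\log n)$ bits. As the extreme eigenvalues are polynomially bounded, this gives the required absolute error. We check the residual and repeat if necessary. ∎

Part (i) of the next lemma is the exact iterative refinement of Wan [22]. With $t=\tilde O(n)$ and continued fractions, it solves a system exactly in $\tilde O(nT)$ bit operations.

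**Lemma 2.3.** *Let $A$ have a solver of cost $T$. Let $E$ be a square integer matrix of order $\tilde O(n)$ with small entries, such that $E$ and $E^T$ can be applied to small vectors in $\tilde O(T)$ bit operations. Let $u$ be a small integer vector.*

1. *The vector $A^{-1}u$ can be computed within $2^{-t}$ in $\tilde O(tT)$ bit operations, for $t\ge1$.*
2. *If $E$ has the order of $A$, and $P$ is a small integer larger than a suitable power of $n$, then $PA+E$ has a solver of cost $T$.*
3. *If $M$ is any integer larger than a suitable power of $n$, and $t\ge\log M$, then $(MI+E)^{-1}u$ can be computed within $2^{-t}$ in $\tilde O(tT)$ bit operations.*

*The same statements hold for the transposes.*

*Proof.* (i) Put $u_0=u$. Let $y_l$ be an integer vector within 1 of $2A^{-1}u_l$, and put $u_{l+1}=2u_l-Ay_l$. Then $\|A^{-1}u_{l+1}\|\le1$, so all the $u_l$ are small. Moreover
$$A^{-1}u=\sum_{l<t}2^{-l-1}y_l+2^{-t}A^{-1}u_t.$$

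(ii) Take $P\ge2\max(\|A^{-1}E\|,\|A^{-T}E^T\|)$. Then $(PA+E)^{-1}$ has small entries, and the map $x\mapsto A^{-1}(u-Ex)/P$ contracts distances by a factor 2. We iterate it $O(\log n)$ times with $O(\log n)$ bits.

(iii) Assume that $\|E\|\le\sqrt M/4$ and $\|u\|\le M$. Put $B=MI+E$, and let $X$ be a power of 2 in $(\sqrt M/2,\sqrt M]$. Starting from $u_0=u$, let $y_l$ be the integer vector nearest to $Xu_l/M$, and put $u_{l+1}=Xu_l-By_l$.

If $\|u_l\|\le M$, then $\|u_{l+1}\|\le M/2+\|E\|X\le M$. Thus $\|B^{-1}u_l\|\le2$ for all $l$. As in (i), each step yields $\log X$ bits, and it costs $\tilde O(T\log M)$. ∎

### 2.2 Exact procedures

By the *Hermite basis* of a full-rank lattice $\Lambda\subseteq\mathbb Z^a$ we mean the upper triangular matrix $H$ whose columns generate $\Lambda$, with positive diagonal and $0\le H_{ij}<H_{ii}$ for $j>i$.

In any upper triangular basis with positive diagonal, $H_{ii}$ is the order of the unit vector $e_i$ modulo $\Lambda+\langle e_1,\dots,e_{i-1}\rangle$.

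We use three known results.

**(F1)** [19] Let $Y$ be a $k\times a$ matrix modulo $N$, with $k\le a$. Its Smith form over $\mathbb Z/N\mathbb Z$ can be computed in $\tilde O(ak^{\omega-1}\log N)$ bit operations. If $a=O(k)$, the Hermite basis of $\{y:Yy\equiv0\bmod N\}$ can be computed in $\tilde O(k^\omega\log N)$ bit operations. It is the leading block of the Hermite basis of the lattice generated by the columns of $\binom IY$ and by $N\mathbb Z^{a+k}$.

**(F2)** [23] For a small prime $q>n^3$, the residue $\det A\bmod q$ can be computed w.h.p. with $\tilde O(n)$ products by $A$ and $\tilde O(n^2)$ further bit operations. With a random $q$, this detects a singular matrix. It also gives the sign of $\det A$ once $|\det A|$ is known.

**(F3)** [8; 9, §3 and Appendix A] Let $A$ have at most $m\ge n$ nonzero entries and be invertible modulo a small prime $q>n^3$. After a Las Vegas precomputation of cost $\tilde O(nm)$, each product $A^{-1}u\bmod q$ costs $\tilde O(\sqrt n\,m)$. Classical matrix arithmetic suffices.

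### 2.3 Random matrices

A *random* matrix is either Toeplitz or dense. In both cases its free entries are independent and uniform in $\{0,\dots,S-1\}$. A random Toeplitz matrix with dimensions $\tilde O(n)$ can be applied to a vector of $t$-bit entries in $\tilde O(nt)$ bit operations.

**Lemma 2.4.** *Let $U$ be a random $\nu\times j$ matrix and $U_0$ a fixed integer matrix of the same shape. Let $p$ be a prime and $\Phi:\mathbb Z^\nu\to\mathbb F_p^\delta$ a surjective homomorphism. If $|\delta-j|\ge c\ge1$, then the images under $\Phi$ of the columns of $U_0+U$ span a space of dimension $\min(\delta,j)$, except with probability at most $2^{-c}+2\nu j/\sqrt S$.*

The proof is in the appendix. All our dimensions, and the logarithms of all our determinants, will be at most $n^2$. We can therefore fix $c=O(\log n)$ and $S=n^{O(1)}$ so that all our uses of Lemma 2.4 succeed simultaneously w.h.p.

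## 3 Computing $w$ consecutive invariant factors

### 3.1 Projecting the inverse

Let $W$ be a matrix over $\mathbb Q/\mathbb Z$. We write $\Gamma(W)$ for the finite group generated by its columns, and we put $\sigma_i(W)=\sigma_i(\Gamma(W))$.

A matrix $W$ of order $w+c$ is *regular* if, for every $r\le w$, its leading block of order $r+c$ has the same $\sigma_1,\dots,\sigma_r$ as $W$.

**Lemma 3.1.** *Let $B$ be a nonsingular integer matrix of order $\nu$. Let $U$ and $V$ be independent random Toeplitz matrices of shapes $\nu\times(w+c)$ and $(w+c)\times\nu$, and let $W=VB^{-1}U\bmod1$. Then $|\Gamma(W)|\le|\det B|$. W.h.p., $W$ is regular and $\sigma_i(W)=\sigma_i(B)$ for $i\le w$.*

*Proof.* The group $G=B^{-1}\mathbb Z^\nu/\mathbb Z^\nu$ has invariant factors $\sigma_i=\sigma_i(B)$, and $\Gamma(W)$ is a quotient of a subgroup of $G$.

Fix $r\le w$ and put $k=r+c$. Let $G_r$ be a quotient of $G$ with invariant factors $\sigma_1,\dots,\sigma_r$. For each prime $p$ dividing $\det B$, the space $G_r/pG_r$ has dimension at most $r$. By Lemma 2.4, the first $k$ columns of $B^{-1}U$ span all these spaces, so they generate $G_r$. The subgroup $G'$ that they generate in $G$ therefore has leading invariant factors $\sigma_1,\dots,\sigma_r$.

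Every character of $G'\subseteq(\mathbb Q/\mathbb Z)^\nu$ is given by an integer row vector, and $V$ is independent of $G'$. So the same argument applies to the dual of $G'$. It shows that the first $k$ rows of $V$ generate a group of characters with leading invariant factors $\sigma_1,\dots,\sigma_r$.

This group of characters is dual to the column group of the leading block of order $k$ of $W$. That column group is a quotient of a subgroup of $\Gamma(W)$. Hence $\sigma_i(W)=\sigma_i$ for $i\le r$ as well. ∎

### 3.2 The bonus at decreasing precision

Computing $W$ exactly would take $w+c$ solvings. However, it is enough to know the $i$th row and column to about $h/i$ bits, and $\sum_i h/i=\tilde O(h)$.

**Lemma 3.2.** *Let $W$ be regular of order $a=w+c$, with $|\Gamma(W)|\le2^h$ and $h\ge w$. Put*
$$L=(c+2)h+a(\lceil\log a\rceil+2)^2=\tilde O(h).$$
*Suppose that each entry $W_{\alpha i}$ is given modulo 1 within $2^{-3L/\min(\alpha,i)}$. Then $\sigma_1(W),\dots,\sigma_w(W)$ can be computed deterministically in $\tilde O(hw^{\omega-1})$ bit operations.*

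*Proof.* Write $\Gamma=\Gamma(W)$ and $\sigma_i=\sigma_i(W)$. Let $W_{[k]}$ consist of the first $k$ rows of $W$. For $d\ge1$ put
$$\Lambda(d)=\{x\in\mathbb Z^a: dWx=0\},\qquad\text{so that}\qquad \mathbb Z^a/\Lambda(d)\cong d\Gamma .$$
We compute bases of the lattices $\Lambda(\sigma_r)$ for $r=1,2,4,\dots,w$.

*Step 1: two consequences of regularity.* Let $r\le w$, $d=\sigma_r$ and $k=r+c$. We claim that

- (a) $x\in\Lambda(d)$ if and only if $dW_{[k]}x=0$;
- (b) $e_1,\dots,e_k$ generate $\mathbb Z^a/\Lambda(d)$.

Let $\Gamma_k$ be the column group of the leading block of order $k$. By regularity,
$$|d\Gamma_k|\ge\prod_{i\le r}\sigma_i/d=|d\Gamma|.$$
On the other hand, $d\Gamma_k$ is obtained by taking the subgroup of $d\Gamma$ generated by the first $k$ columns of $dW$, and projecting it on the first $k$ coordinates. So this subgroup is all of $d\Gamma$, and the projection is injective on it. This proves (a) and (b). Clearly (a) remains true with more than $k$ rows.

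*Step 2: the stages.* The entries of the leading block of order $c+1$ have denominators at most $2^h$, and they are known within $2^{-3h}$. Continued fractions recover them, and their least common denominator is $\sigma_1$. The lattice $\Lambda(\sigma_1)=\mathbb Z^a$ has basis $H=I$.

A stage passes from $r$ to $r'=\min(2r,w)$. Put $d=\sigma_r$, $d'=\sigma_{r'}$ and $k=r'+c$. At the start we know $d$ and a nonnegative upper triangular basis $H$ of $\Lambda(d)$. The rows of $H$ beyond the $(r+c)$th are those of the identity. We compute the $k\times a$ integer matrix
$$Y=d\,W_{[k]}H\bmod d .$$

Let $\Gamma'=\Gamma(W_{[k]})$. It contains $\Gamma_k$ and is a quotient of $\Gamma$, so its leading invariant factors are $\sigma_1,\dots,\sigma_{r'}$. By (a), the columns of $Y/d$ generate exactly the $d$-torsion subgroup of $\Gamma'$.

For $r\le i\le r'$, the $i$th invariant factor of this subgroup is $\gcd(d,\sigma_i)=\sigma_i$. The Smith form of $Y$ modulo $d$ thus reveals $\sigma_{r+1},\dots,\sigma_{r'}$.

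Next, let $K$ be the Hermite basis of $\{y:Yy\equiv0\bmod d/d'\}$. Its entries lie in $[0,d/d']$. By (a) for $r'$, the matrix $HK$ is an upper triangular basis of $\Lambda(d')$. By (b) for $r'$, its diagonal entries beyond the $k$th are 1.

Hence the rows of $K$ beyond the $k$th are those of the identity, and the same holds for $HK$. We replace $H$ by $HK$, which ends the stage.

*Step 3: sizes.* In each stage $k\le(c+2)r$. By (1),
$$\log d\le(c+2)h/k\le L/k. \tag{2}$$

Row $i$ of $H$ does not change before the first stage with $k\ge i$. In that stage $\log d\le(c+2)h/i$. From then on, each stage multiplies the largest entry of the row by at most $a\,d/d'$. The ratios $d/d'$ telescope, and there are at most $\lceil\log a\rceil$ stages. So at all times
$$0\le H_{ij}\le2^{L/i}. \tag{3}$$

*Step 4: computing $Y$.* Let $\tilde W$ be the matrix of the given binary approximations. By (3), for $\alpha\le k$, an entry in row $\alpha$ of $\tilde WH$ differs modulo 1 from the corresponding entry of $WH$ by at most
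$$\sum_i2^{-3L/\min(\alpha,i)}\,2^{L/i}\le a\,2^{-2L/k}\le\frac1{16d}.$$
Here we used (2) and $L/k\ge\log a+4$. It is therefore enough to evaluate $\tilde W_{[k]}H$ modulo 1 within $1/(4d)$, multiply by $d$, and round.

The rows of $H$ beyond the $k$th contribute only single entries of $\tilde W$. Put $t=\lceil L/k\rceil$, and write the first $k$ rows of $H$ in base $2^t$. By (3), row $i$ becomes at most $k/i+1$ rows of digits. This gives $O(k\log k)$ rows of digits in all.

The $l$th row of digits of row $i$ has to be multiplied by $2^{tl}$ times column $i$ of $\tilde W_{[k]}$. Only the fractional part of this column matters, and only to $2t+O(\log a)$ bits. These bits are read directly from $\tilde W$.

We are left with the product of a $k\times O(k\log k)$ matrix by an $O(k\log k)\times a$ matrix, with entries of $O(t)$ bits. It costs $\tilde O(ak^{\omega-1}t)$.

*Step 5: the remaining costs.* To form $HK$, we multiply the same rows of digits, restricted to the first $k$ columns, by the first $k$ rows of $K$. We then recombine the digits and add the last $a-k$ columns of $H$. This also costs $\tilde O(ak^{\omega-1}t)$, and by (F1) so does the Smith form of $Y$.

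To compute $K$, split the indices beyond $k$ into groups $J$ of at most $k$ indices. By the shape of $K$, its principal submatrix on $\{1,\dots,k\}\cup J$ is the Hermite basis of the kernel modulo $d/d'$ of the corresponding columns of $Y$. So $O(a/k)$ calls to (F1) give $K$.

A stage thus costs $\tilde O(ak^{\omega-1}t)=\tilde O(h\,a\,k^{\omega-2})$, which is $\tilde O(hw^{\omega-1})$. ∎

**Theorem 3.3.** *Let $B$ be a nonsingular integer matrix of order $\nu$, with $n\le\nu=\tilde O(n)$. Let $|\det B|\le2^h$ with $2n\le h\le n^2$, let $w\le2n$, and let $T\ge n$. Suppose that, for small $u$ and $t\ge h/\nu$, the vectors $B^{-1}u$ and $B^{-T}u$ can be computed within $2^{-t}$ in $\tilde O(tT)$ bit operations.*

*Then $\sigma_1(B),\dots,\sigma_w(B)$ can be computed w.h.p. in $\tilde O(hT+hw^{\omega-1})$ bit operations.*

*Proof.* Take $U$, $V$ and $W$ as in Lemma 3.1. For each $i\le w+c$, compute the $i$th column of $B^{-1}U$ and the $i$th row of $VB^{-1}$ to $3L/i+h/\nu+O(\log n)$ bits. Multiply them by $V$ and by $U$ respectively.

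This gives row $i$ and column $i$ of $W$ within $2^{-3L/i}$. The precisions add up to $\tilde O(h)$, so the cost is $\tilde O(hT)$. Now apply Lemma 3.2. ∎

### 3.3 Skipping the largest factors

A random border of width $j$ shifts the Smith form by $j$ places. With Toeplitz borders and small primes this may fail for the first $c$ factors, but w.h.p. for no others.

**Lemma 3.4.** *Let $A$ be an integer matrix of order $n$, and let $N\ge1$ with $\log N\le n^2$. Form $B$ by appending to $A$ the columns of an $n\times j$ matrix $U$, and then the rows of a $j\times(n+j)$ matrix $R_0+R$. Here $U$ and $R$ are independent random matrices and $R_0$ is fixed. Then w.h.p.*
$$\gcd(\sigma_i(B),N)=\gcd(\sigma_{i+j}(A),N)\qquad\text{for all }i>c .$$

*Proof.* Fix a prime power $p^l$ dividing $N$. For a finitely generated abelian group $G$, let $\delta(G)=\dim p^{l-1}G/p^lG$. This is the number of invariant factors of $G$ divisible by $p^l$, zeros included.

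If $G'$ is a subgroup generated by $j$ elements, then
$$\delta(G/G')=\dim\;p^{l-1}G\big/\big(p^lG+(G'\cap p^{l-1}G)\big).$$
The group $G'\cap p^{l-1}G$ is generated by $j$ elements, so $\delta(G/G')\ge\delta(G)-j$.

Now suppose that $G$ is a quotient of $\mathbb Z^\nu$, and that the generators of $G'$ are the columns of a fixed matrix plus a random one. Apply Lemma 2.4 to the map $x\mapsto p^{l-1}x$ onto $p^{l-1}G/p^lG$, and to the first $\min(j,\delta(G)-c)$ generators, if this number is positive. Their images are independent and come from $G'\cap p^{l-1}G$. Hence w.h.p.
$$\delta(G)-j\le\delta(G/G')\le\max(\delta(G)-j,\,c). \tag{4}$$

Let $\delta_0$, $\delta_1$ and $\delta_2$ be the values of $\delta$ on the cokernels of $A$, $(A\;U)$ and $B$. By (4),
$$\delta_0-j\le\delta_1\le\max(\delta_0-j,c).$$
The cokernel of $(A\;U)^T$ is isomorphic to $\mathbb Z^j\oplus\operatorname{coker}(A\;U)$, so its value is $\delta_1+j$. Applying (4) to the appended rows gives $\delta_1\le\delta_2\le\max(\delta_1,c)$.

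Thus, for $i>c$, we have $\delta_2\ge i$ if and only if $\delta_0\ge i+j$. In other words, $p^l$ divides $\sigma_i(B)$ if and only if it divides $\sigma_{i+j}(A)$. At most $\log N$ prime powers divide $N$, so this holds for all of them w.h.p. ∎

**Theorem 3.5.** *Let $A$, of order $n$, have a solver of cost $T$, and let $j,w\le n$. Then $\sigma_{j+1}(A),\dots,\sigma_{j+w}(A)$ can be computed w.h.p. in $\tilde O(nT+nw^{\omega-1})$ bit operations. In particular, the cost is $\tilde O(nT)$ for $w\le T^{1/(\omega-1)}$.*

*Proof.* Theorem 3.3 and Lemma 2.3(i), applied to $A$, give $\sigma_1,\dots,\sigma_{w+c}$. This settles the case $j\le c$.

Otherwise, choose among the first $\tilde O(n)$ primes a prime $q$ that does not divide $\sigma_1$. Let $P$ be a power of $q$, and put
$$B=P\begin{pmatrix}A&0\\0&I_{j-c}\end{pmatrix}+\begin{pmatrix}0&U\\V&Z\end{pmatrix},$$
where $U$ and $(V\;Z)$ are independent random Toeplitz matrices. By Lemma 2.3(ii), we can take $P$ small and such that $B$ has a solver of cost $T$. Theorem 3.3 then gives $\sigma_1(B),\dots,\sigma_{w+c}(B)$.

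Apply Lemma 3.4 to $PA$, with $N=\sigma_1(A)$. Since $P$ is prime to $N$, we get $\gcd(\sigma_{c+i}(B),N)=\sigma_{j+i}(A)$ for all $i\ge1$. ∎

## 4 Introspective Algorithm

In this section $A$ has order $n$ and a solver of cost $T$. We write $\sigma_i=\sigma_i(A)$, and we take $h=\tilde O(n)$ with $|\det A|\le2^h$. We describe two searches. The algorithm runs them concurrently and stops when one of them finishes.

### 4.1 Search by windows

Put $w=\min(n,\lfloor T^{1/(\omega-1)}\rfloor)$. A call to Theorem 3.5 with this $w$ is a *window*, and it costs $\tilde O(nT)$.

> **Algorithm 4.1.**
> 1. Compute $\sigma_1,\dots,\sigma_w$ with one window. Set $i=w$.
> 2. While $\sigma_i>1$:
>    - find the largest $j$ with $\sigma_j=\sigma_i$ by binary search, using one window for each comparison;
>    - compute $\sigma_{j+1},\dots,\sigma_{j+w}$ with one window, and set $i=j+w$.
> 3. Set all the remaining invariant factors to 1.

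**Lemma 4.2.** *W.h.p., Algorithm 4.1 returns the Smith form after $\tilde O(\sqrt{n/w})$ windows.*

*Proof.* The output is correct if the windows are. Suppose that the loop runs $\rho\ge1$ times. Each round increases $i$ by at least $w$ and replaces $\sigma_i$ by a proper divisor. At the start of round $l$ we therefore have $i\ge lw$ and $\sigma_i\ge2^{\rho-l+1}$.

By (1), $lw(\rho-l+1)\le h$. Taking $l=\lceil\rho/2\rceil$ gives $\rho\le2\sqrt{h/w}$. Each round uses $O(\log n)$ windows. ∎

### 4.2 One search for each prime

Let $e(A)$ be the maximum, over the primes $p$, of the number of distinct values among $\operatorname{ord}_p\sigma_1,\dots,\operatorname{ord}_p\sigma_n$. This can be far smaller than the number of invariant factors. For instance, the test matrices of [6] have the Smith form of $\operatorname{diag}(1,\dots,n)$. They have about $n/2$ nontrivial invariant factors, but $e\le1+\log n$.

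To exploit this, we use a border whose width depends on the prime.

**Lemma 4.3.** *Let $\sigma_1$ and $N=\sigma_k>1$ be known, with $k>c$. Let $N=\prod_\tau N_\tau$ be a factorization into pairwise coprime factors greater than 1, and let $i_\tau\in(k,2k]$ be arbitrary indices. Then all the numbers $\gcd(N_\tau,\sigma_{i_\tau})$ can be computed w.h.p. in a total of $\tilde O(nT)$ bit operations.*

*Proof.* Put $j=2k$, $j_\tau=i_\tau-c-1$ and $\ell=\lceil\log N\rceil$. By (1), $j\ell=\tilde O(n)$. Let $q$ be a small prime not dividing $\sigma_1$.

For each $i\le j$, use Chinese remaindering to find $\theta_i=D_i/q^\ell$, with $0\le D_i<N$, such that for every $\tau$
$$\theta_i\equiv1\bmod N_\tau\ \text{ if }i\le j_\tau,\qquad\theta_i\equiv0\bmod N_\tau\ \text{ if }i>j_\tau .$$
Write $\theta_i=\sum_{l=1}^\ell f_{il}q^{-l}$ with digits $0\le f_{il}<q$.

Let $C_0$ be the matrix of order $\ell$ with $q$ on the diagonal and $-1$ just below it. Then $C_0^{-1}e_1=(q^{-1},\dots,q^{-\ell})^T$. Let $C$, $J$ and $F$ be block diagonal with $j$ blocks, the $i$th blocks being respectively $C_0$, $e_1$ and $(f_{i1},\dots,f_{i\ell})$. Then
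$$FC^{-1}J=\Theta:=\operatorname{diag}(\theta_1,\dots,\theta_j).$$

Take independent random Toeplitz matrices $U$ and $(V\;Z)$ of shapes $n\times j$ and $j\times(n+j)$. For a power $P$ of $q$, put
$$B=P\begin{pmatrix}A&0&0\\0&I_j&0\\0&-J&C\end{pmatrix}+\begin{pmatrix}0&0&UF\\V&0&ZF\\0&0&0\end{pmatrix}.$$
This matrix has order $\tilde O(n)$. The first block matrix has a solver of cost $T$, by substitution, since $C^{-1}$ and $C^{-T}$ have norm at most 1. By Lemma 2.3(ii), so does $B$, for a suitable small $P$. Theorem 3.3 gives $\sigma_{c+1}(B)$ in $\tilde O(nT)$ bit operations.

Modulo $N$ the block $PC$ is invertible. Eliminating it leaves
$$\begin{pmatrix}PA&U\Theta\\V&PI_j+Z\Theta\end{pmatrix}.$$
Modulo $N_\tau$, the last $j-j_\tau$ columns of this matrix are $P$ times unit vectors. Eliminating them leaves $PA$ with a border of width $j_\tau$, of the kind considered in Lemma 3.4. Therefore, for all $\tau$,
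$$\gcd(N_\tau,\sigma_{c+1}(B))=\gcd(N_\tau,\sigma_{i_\tau}).\qquad∎$$

The second search starts with $\sigma_1,\dots,\sigma_{c+1}$, given by Theorem 3.5. It then passes from $k$ known factors to $2k$ as follows, and it stops when $\sigma_k=1$.

Put $N=\sigma_k$. For a prime $p\mid N$, the sequence $\operatorname{ord}_p\sigma_i$, $k\le i\le2k$, is nonincreasing and takes at most $e(A)+1$ values. Successive binary searches for the ends of its constant runs determine it in $O(e(A)\log n)$ queries. The next index to query depends only on the outcomes of the earlier tests. Each test asks whether the value at an index $i'$ equals the value at the start $i<i'$ of the current run.

We perform these searches for all $p$ in parallel. Primes with the same outcomes so far form a class. A class is represented by the largest divisor $N_\tau$ of $N$ composed of its primes, together with the numbers $\gcd(N_\tau,\sigma_i)$ already obtained. Initially there is a single class, $N$. One call to Lemma 4.3 answers the next query of every class.

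Suppose that a class has to compare $g=\gcd(N_\tau,\sigma_i)$ with $g'=\gcd(N_\tau,\sigma_{i'})$. The test fails exactly at the primes that divide $g/g'$. So we split $N_\tau$ into
$$\gcd\big(N_\tau,(g/g')^{\lceil\log N\rceil}\big)$$
and its cofactor, and we split the stored numbers accordingly. This takes only modular powering and gcds, and no factoring. It costs $\tilde O(n^2)$ for each call to Lemma 4.3.

At the end, $\sigma_i=\prod_\tau\gcd(N_\tau,\sigma_i)$ for $k<i\le2k$. There are $O(\log n)$ doublings, so the whole search costs $\tilde O(e(A)\,nT)$.

### 4.3 Correctness and complexity

**Theorem 4.4.** *Let $A$ be an $n\times n$ integer matrix with a solver of cost $T$, and let $w=\min(n,\lfloor T^{1/(\omega-1)}\rfloor)$. W.h.p., the Smith form and the determinant of $A$ are computed in*
$$\tilde O\Big(nT\cdot\min\big(e(A),\sqrt{n/w}\,\big)\Big)$$
*bit operations. The number $e(A)$ need not be known in advance.*

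*Proof.* Interleave the two searches. Together they make polynomially many calls to randomized procedures, so w.h.p. all these calls succeed. Both searches are then correct. Their costs are given by Lemma 4.2 and by Section 4.2. The sign of the determinant comes from (F2). ∎

**Corollary 4.5.** *Let $A$ be a nonsingular symmetric integer matrix of order $n$, with $a_{ii}\ge\sum_{j\ne i}|a_{ij}|$ and with $m\le n^{\omega-1}$ nonzero entries, all small. W.h.p., its Smith form and determinant are computed in*
$$\tilde O\Big(\min\big(e(A)\,mn,\ n^{3/2}m^{1-1/(2\omega-2)}\big)\Big)$$
*bit operations. The same bound holds for the sandpile group and the number of spanning trees of a connected graph with $n+1$ vertices and $m\le n^{\omega-1}$ edges, $A$ being its reduced Laplacian.*

*Proof.* Combine Lemma 2.2 and Theorem 4.4. The sandpile group is the cokernel of the reduced Laplacian. By the matrix-tree theorem, its order is the number of spanning trees. ∎

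The second bound is polynomially smaller than $n^\omega$ whenever $m$ is polynomially smaller than $n^{\omega-1}$. For $m=\tilde O(n)$ its exponent is $2+\frac{\omega-2}{2\omega-2}$.

## 5 Sparse matrix case

An arbitrary sparse matrix may have an exponentially large inverse, and then Definition 2.1 does not apply. We use the modular solver (F3) instead.

**Theorem 5.1.** *Let $A$ be an $n\times n$ integer matrix with at most $m\ge n$ nonzero entries, all small. Its determinant, and its Smith form if it is nonsingular, can be computed w.h.p. in $\tilde O(n^{3/2}m)$ bit operations, using classical matrix multiplication.*

This is the cost of one rational solving in [8, 9]. The proof uses the fact that a random border removes the smallest singular values as well as the largest invariant factors.

**Lemma 5.2.** *Let $A$ be a nonsingular integer matrix of order $n$ with small entries, and let $1\le j<n$. Let $B$ be obtained from $A$ by appending $j$ columns and $j$ rows with independent entries uniform in $\{0,\dots,S-1\}$. With probability at least $1-2j/S$, the matrix $B$ is nonsingular and*
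$$\log\|B^{-1}\|\le O\big((n/j+j)\log n\big).$$

The proof is in the appendix.

*Proof of Theorem 5.1.* Take $\omega=3$. By (F2), we may assume that $A$ is nonsingular and compute only its Smith form. There are three ranges of indices.

*The first $2c$ factors.* Compute the matrix $W$ of Lemma 3.1 exactly, for $B=A$ and $w=2c$. This takes $3c$ solvings by Dixon's lifting [5] with (F3), at a total cost of $\tilde O(n^{3/2}m)$. Then apply Lemma 3.2.

*The factors up to index $\sqrt n$.* For $j=c,2c,4c,\dots$, up to the first value exceeding $\sqrt n$, let $B$ be as in Lemma 5.2. By Lemma 3.4 with $N=\sigma_1(A)$, the first $j+c$ factors of $B$ yield $\sigma_{j+c+1}(A),\dots,\sigma_{2j+c}(A)$. It remains to compute these factors of $B$.

Choose a random small prime $q>n^3$ from a range so large that w.h.p. it divides neither $\det A$ nor $\det B$. Apply (F3) to $A$ and to $A^T$, and precompute the inverse modulo $q$ of the Schur complement of $A$ in $B$. This costs $\tilde O(nm)$, as $j=O(\sqrt n)$.

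A product by $B^{-1}$ or $B^{-T}$ modulo $q$ then costs $\tilde O(\sqrt n\,m+nj)=\tilde O(\sqrt n\,m)$. Lifting gives a solution modulo $q^t$ in $\tilde O(t\sqrt n\,m)$ bit operations.

Let $W=VB^{-1}U$ be as in Lemma 3.1 with $w=j+c$, but regarded as a rational matrix. By Lemma 5.2 its entries are at most $2^\beta$ in absolute value, for an integer $\beta=\tilde O(n/j)$.

Let $L=\tilde O(n)$ be as in Lemma 3.2, and put $t_i=\lceil3L/i\rceil+\beta$. Compute row $i$ and column $i$ of $W$ modulo $q^{2t_i}$. Since $\sum_it_i=\tilde O(n)$, this costs $\tilde O(n^{3/2}m)$.

For each pair $(\alpha,i)$ we now know the residue $z\in[0,q^t)$ of $W_{\alpha i}$ modulo $q^t$, where $t=t_\alpha+t_i$. Put
$$W^*_{\alpha i}=(W_{\alpha i}-z)/q^t .$$
The denominator of this number divides $\det B$, and $q^tW^*_{\alpha i}\equiv W_{\alpha i}\bmod1$.

Thus, modulo 1, $W^*$ is obtained from $W$ by multiplying row $\alpha$ by $q^{-t_\alpha}$ and column $i$ by $q^{-t_i}$, the inverses being taken modulo $\det B$. Such scalings preserve the invariant factors of every leading block. So $W^*$ is regular and has the same invariant factors as $W$.

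Finally,
$$|W^*_{\alpha i}+z/q^t|\le2^\beta q^{-t}\le2^{-3L/\min(\alpha,i)}.$$
Lemma 3.2 therefore applies to $W^*$, with the approximations $-z/q^t$. Its cost is $\tilde O(nj^2)=\tilde O(n^2)$.

*The remaining factors.* Suppose that $\sigma_1,\dots,\sigma_k$ are known, with $\sqrt n\le k<n$. Put $N=\sigma_k$, so that $\log N=\tilde O(n/k)$.

For $k\le j<2k$, let $E$ be $A$ with a random Toeplitz border of width $j-c$, as in Lemma 3.4. Let $M$ be a multiple of $N$ that is large enough for Lemma 2.3(iii), with $\log M=O(\log N+\log n)$. Put $B=MI+E$. As $B\equiv E\bmod N$, Lemma 3.4 gives
$$\gcd(\sigma_{c+i}(B),N)=\sigma_{j+i}(A)\qquad\text{for all }i\ge1 .$$

Let $\nu$ be the order of $B$. By Lemma 2.3(iii), Theorem 3.3 applies to $B$ with
$$T=m,\qquad h=\nu(\lceil\log M\rceil+2)=\tilde O(n^2/k),\qquad w=\lceil\sqrt n\rceil+c .$$
It yields $\lceil\sqrt n\rceil$ new factors of $A$ in $\tilde O(n^2m/k)$ bit operations.

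So $O(k/\sqrt n)$ values of $j$ give $\sigma_{k+1},\dots,\sigma_{2k}$, at a total cost of $\tilde O(n^{3/2}m)$. Doubling $k$ at most $\log n$ times completes the Smith form. ∎

## 6 Conclusions

Up to logarithmic factors, the price of one system solving buys polynomially many invariant factors. For sparse Laplacians and symmetric diagonally dominant matrices with small entries, this brings the Smith form and the exact determinant below the cost of matrix multiplication. For arbitrary sparse matrices with small entries, it brings them down to the cost of the sparse solver of [8, 9].

The results have limits. Theorem 5.1 improves on the black box bounds and on the bounds with classical arithmetic, but not on $\tilde O(n^\omega)$ with the fastest multiplication. The algorithms do not certify their output, and we have not implemented them.

Theorem 4.4 leaves open whether $\tilde O(nT)$ always suffices. The remaining case is that of a prime occurring with many different exponents. For such a prime, our searches still pay for each change of exponent that falls outside the windows already computed.

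## Appendix A. Properties of random projections and borders

*Proof of Lemma 2.4.* Suppose first that the free entries of $U$ are uniform in $\mathbb F_p$. For a fixed $x\ne0$, the vector $Ux$ is then uniform. In the Toeplitz case this is the usual hashing argument: each coordinate of $Ux$ involves, with a nonzero coefficient, an entry that occurs in no earlier coordinate. In the same way, $y^TU$ is uniform for $y\ne0$.

If $\delta\ge j+c$, a union bound over $x$ shows that $\Phi(U_0+U)$ fails to be injective with probability at most $p^{j-\delta}\le2^{-c}$. If $\delta\le j-c$, a union bound over the nonzero linear forms on $\mathbb F_p^\delta$ shows that it fails to be surjective with probability at most $p^{\delta-j}\le2^{-c}$.

Now take the entries in $\{0,\dots,S-1\}$. If $p\le\sqrt S$, each of the at most $\nu j$ free entries is within total variation distance $p/S\le1/\sqrt S$ of uniform modulo $p$. The bound follows.

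If $p>\sqrt S$, the uniform case shows that some maximal minor of $\Phi(U_0+U)$ is a nonzero polynomial over $\mathbb F_p$ in the free entries. Its degree is at most $j$. Each entry takes a given residue with probability at most $1/p+1/S\le2/\sqrt S$. By the Schwartz–Zippel argument, the minor vanishes with probability at most $2j/\sqrt S$. ∎

*Proof of Lemma 5.2.* Let $\Delta$ be the largest absolute value of a minor of order $n-j$ of $A$. As a polynomial in the entries of the border, $\det B$ is affine in each variable and has total degree $2j$. It contains a monomial $x_1\cdots x_{2j}$ with coefficient $\pm\Delta$.

Put $f_{2j}=\det B$ and $f_{l-1}=\partial f_l/\partial x_l$, so that $f_0=\pm\Delta$. Both $f_{l-1}$ and $f_l-x_lf_{l-1}$ are free of $x_l$. Once the other variables are fixed, the inequality $|f_l|<|f_{l-1}|/2$ therefore holds for at most one integer $x_l$. So, with probability at least $1-2j/S$,
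$$|\det B|\ge4^{-j}\Delta .$$

Let $\xi_1\ge\dots\ge\xi_n$ and $\eta_1\ge\dots\ge\eta_{n+j}$ be the singular values of $A$ and of $B$. The compound matrix of the minors of order $n-j$ of $A$ has order $\binom nj\le n^j$ and spectral norm $\xi_1\cdots\xi_{n-j}$. Hence
$$\Delta\ge n^{-j}\xi_1\cdots\xi_{n-j}.$$

The border has rank at most $2j$, so $\eta_{i+2j}\le\xi_i$ for $i\le n-j$. It follows that
$$\eta_{n+j}=\frac{|\det B|}{\eta_1\cdots\eta_{n+j-1}}\ge\frac{4^{-j}n^{-j}\,\xi_1\cdots\xi_{n-j}}{\eta_1^{2j}\,\xi_1\cdots\xi_{n-j-1}}=\frac{\xi_{n-j}}{(4n\eta_1^2)^j}.$$

Finally, $\xi_1^{\,n-j-1}\xi_{n-j}^{\,j+1}\ge|\det A|\ge1$ and $\xi_1\ge1$, so $\xi_{n-j}\ge\xi_1^{-n/j}$. Since $\xi_1$ and $\eta_1$ are small, we obtain $\log(1/\eta_{n+j})\le O((n/j+j)\log n)$. This gives the stated bound on $\|B^{-1}\|$. ∎
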